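\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,mathtools,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\lexmax}{lexmax}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}

\title{The rank of an objective in inverse optimization:\\ when do short min-max formulas and\\ Newton-type algorithms exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
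\maketitle

\begin{abstract}
An inverse optimization problem asks for the least change of a linear cost function that makes a given solution optimal. B\'erczi, Mendoza-Cadena and Varga studied three ways of measuring this change. In each case, an optimal deviation vector is described by one or two parameters, and is found by a Newton-type algorithm that handles one or two competing solutions at a time. We determine which objectives with compact convex level sets behave in this way.

For every such objective and every $k$, we prove that four properties are equivalent: the optimum always satisfies a min-max formula involving $k$ solutions; the level sets have a greedy special form with $k-1$ free coordinates; a finite Newton-type algorithm handling $k$ solutions at a time solves every instance; and the level sets have $\eps$-Pareto sets of size $O(\eps^{1-k})$. We call the least such $k$ the rank.

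A weighted symmetric norm has rank at most $k$ exactly when it depends only on the $k$ largest weighted changes. For all other symmetric norms we find the exact worst-case error of the formula. The rank also controls the number of calls to the underlying optimization problem. On $n$ elements, testing a budget to accuracy $\eps$ takes $O(k^2\log(2n/\eps))$ calls if other computation is free, and may require $k$ calls. For weighted symmetric norms we give a polynomial-time algorithm with $O(k^3\log(2k/\eps))$ calls, independently of $n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In inverse optimization, a solution of a combinatorial problem is given, and the costs are to be corrected so that no other solution is cheaper. The subject began with the work of Burton and Toint~\cite{BT} on shortest paths; see~\cite{CMZ,Heu} for surveys. The size of the correction is measured by an objective, and the usual practice is to treat each objective separately.

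B\'erczi, Mendoza-Cadena and Varga~\cite{BMV1} proposed a common plan for obtaining min-max theorems and simple algorithms under various objectives, with the underlying problem given only by an oracle. One first shows that some optimal deviation vector has a special form with few parameters. One then adjusts the parameters by Newton-type steps, each of which eliminates the currently cheapest solution. They carried this out for the weighted bottleneck Hamming distance and the weighted $\ell_\infty$-norm, where there is one parameter and one solution is handled at a time. For the weighted span~\cite{BMV2}, there are two parameters and solutions are handled in pairs.

This raises the question of how far the plan reaches, and whether the agreement between the two counts is a coincidence. We show that the counts agree for every objective with compact convex level sets. Their common value can be read off from the level sets.

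\paragraph*{Previous work.}

Zhang and Liu~\cite{ZL} applied Newton's method to a class of inverse problems under the $\ell_\infty$-norm. The min-max formula of~\cite{BMV1} shows that, for this norm, a single competing solution always determines the optimum. Frank and Murota~\cite{FM} obtained min-max formulas for separable convex objectives by assuming that the underlying polyhedron is box-TDI. We make no assumption on the underlying problem and ask what is required of the objective. General convex objectives are usually treated by linear programming or by generating constraints~\cite{AO,BCZ,Wang}. On $n$ elements, these methods give certificates with up to about $n$ solutions, and Vaidya's method~\cite{Vai} reaches accuracy $\eps$ with $O(n\log(n/\eps))$ oracle calls. We know of no earlier characterization of the objectives that admit shorter certificates.

Several of our tools are classical. The link between Helly numbers and optimization is developed in~\cite{Ame,MSW}, and Boltyanski related Helly numbers to positive dependences among normal vectors; see~\cite{BMS}. Our induction on such dependences follows Reay's decomposition of positive bases~\cite{Reay}. The lexicographic argument of Lemma~\ref{lem:lex} is the sweeping argument of Wegner~\cite{Weg}. Approximate Pareto sets were studied by Papadimitriou and Yannakakis~\cite{PY}, and our upper bound on their size is analogous to the bound of Eppstein and L\"offler~\cite{EL} on the number of vertices of a polyhedron whose bounded faces have small dimension. Centerpoints were used to turn Helly numbers into oracle bounds by Basu and Oertel~\cite{BO}. Our last algorithm borrows its measure of progress from Clarkson~\cite{Cla}.

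\paragraph*{Problem definitions.}

Let $S$ be an ordered ground set of size $n\geq1$. For $x\in\R^S$ and $D\subseteq S$, we write $x(D)\coloneqq\sum_{s\in D}x(s)$, and $\chi_D$ denotes the characteristic vector of $D$. Inequalities, products, minima and absolute values of vectors are taken coordinatewise. The all-ones vector is $\one$, and $\R_+$ is the set of non-negative reals. A vector is \emph{positive} if all its entries are. For a non-empty compact set $K\subseteq\R^S$, its lexicographically largest point is denoted by $\lexmax K$.

An \emph{objective} is a function $f\colon\R^S\to\R\cup\{+\infty\}$, not identically $+\infty$, whose level sets $\{p\mid f(p)\leq\delta\}$ are convex and compact for all $\delta\in\R$. Bounds $\ell\leq p\leq u$ are expressed by setting $f=+\infty$ outside them. This covers all norms with arbitrary bounds. It also covers the weighted bottleneck Hamming distance and the weighted span with finite bounds, and in any fixed instance of these two problems infinite bounds can be replaced by large finite ones.

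An \emph{instance} consists of a family $\cF\subseteq2^S$ of \emph{solutions}, an \emph{input solution} $F^*\in\cF$, and costs $c\in\R^S$. The family is accessed through an \emph{oracle} $\cO$ that returns a cheapest member for any cost function. A \emph{deviation vector} $p\in\R^S$ \emph{eliminates} $F$ if $(c-p)(F^*)\leq(c-p)(F)$. It is \emph{feasible} if $f(p)<+\infty$ and it eliminates all members of $\cF$. For $\cG\subseteq\cF$, let
\[
\opt(\cG)\coloneqq\min\{f(p)\mid p\text{ eliminates every }F\in\cG\}.
\]
The minimum is attained by compactness, and it may be $+\infty$. The inverse problem is to find a feasible $p$ with $f(p)=\opt(\cF)$.

Let $\sigma(s)\coloneqq1$ for $s\in F^*$ and $\sigma(s)\coloneqq-1$ otherwise. With $x=\sigma p$ and $g=\sigma c$, the vector $p$ eliminates $F$ if and only if
\begin{equation}\label{eq:elim}
x(F^*\triangle F)\geq g(F^*\triangle F).
\end{equation}
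Increasing $x$ therefore never does harm. We work with the reflected level sets
\[
K_\delta\coloneqq\{\sigma p\mid f(p)\leq\delta\},
\]
and write $K_\delta(\cG)$ for the set of $x\in K_\delta$ that satisfy~\eqref{eq:elim} for all $F\in\cG$. An \emph{$\eps$-Pareto set} of a compact set $K$ is a set $Z\subseteq K$ such that every $x\in K$ satisfies $x\leq z+\eps\one$ for some $z\in Z$. Its minimum size is denoted by $\nu(K,\eps)$.

\paragraph*{Our results.}

Call an algorithm \emph{Newton-type of width $k$} if it fits the following scheme. The scheme of~\cite{BMV1} has width one.
\begin{enumerate}[label=\textbf{Step~\arabic*.},leftmargin=*]\itemsep0em
\item Start at the level $\delta_0\coloneqq\opt(\emptyset)$, with $i\coloneqq0$.
\item Either return a feasible $p$ with $f(p)\leq\delta_i$, or choose a set $\cG_i\subseteq\cF$ of at most $k$ solutions.
\item Set $\delta_{i+1}\coloneqq\max\{\delta_i,\opt(\cG_i)\}$. If this is $+\infty$, report infeasibility. Otherwise increase $i$ and go to Step~2.
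\end{enumerate}

Our main result is Theorem~\ref{thm:main}. For a fixed objective and input solution, it states that the formula
\begin{equation}\label{eq:minmax}
\opt(\cF)=\max\{\opt(\cG)\mid\cG\subseteq\cF,\ |\cG|\leq k\}
\end{equation}
holds for all $\cF$ and $c$ if and only if $\nu(K_\delta,\eps)=O(\eps^{1-k})$ for all $\delta$. Informally, the Pareto frontier of each level set must have dimension at most $k-1$. Both conditions are equivalent to a greedy special form, and to the existence of a finite Newton-type algorithm of width $k$. We call the least such $k$ the \emph{rank}.

The difficult direction is necessity. The constraints~\eqref{eq:elim} have only finitely many possible normal vectors, while the frontier may be curved and lie in any position. We prove that these constraints still detect its full dimension, even when the sets $F^*\triangle F$ are pairwise disjoint.

The theorem gives several classifications. The objectives of rank one for every input solution are exactly the bottleneck objectives $\max_s f_s(p(s))$ (Corollary~\ref{cor:one}). A permutation-invariant objective has bounded rank exactly when it depends only on a bounded number of largest and smallest entries (Theorem~\ref{thm:perm}). For every weighted symmetric norm and every $k$, we find the worst ratio between the two sides of~\eqref{eq:minmax}; for the $\ell_q$-norm it is $(n/k)^{1/q}$ (Theorem~\ref{thm:ratio}).

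Finally, the rank takes the place of $n$ in the number of oracle calls. For an objective of rank $k$, the question whether $\opt(\cF)\leq\delta$ can be settled to accuracy $\eps$ with $O(k^2\log(2n/\eps))$ calls, and a deterministic algorithm may need $k$ calls (Theorem~\ref{thm:calls}). This result does not bound the remaining computation. For weighted symmetric norms, with arbitrary bounds, we obtain polynomial running time and $O(k^3\log(2k/\eps))$ calls (Theorem~\ref{thm:poly}).

\medskip

Section~\ref{sec:feas} contains the geometric part of the proof. General objectives are treated in Section~\ref{sec:general} and symmetric ones in Section~\ref{sec:sym}.

\section{Characterizing feasibility within a level set}
\label{sec:feas}

Throughout this section, $K\subseteq\R^S$ is a non-empty compact convex set. An \emph{upper set} is a convex set $C\subseteq\R^S$ with $C+\R^S_+\subseteq C$. A finite family of upper sets is \emph{critical} if its members have no common point in $K$, but the members of every proper subfamily have one. We use the same word for systems of inequalities. Let $h(K)$ be the supremum of the sizes of critical families. Clearly $h(K)\geq1$, and $h(K)\leq k$ means that finitely many upper sets have a common point in $K$ whenever any $k$ or fewer of them do.

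Section~\ref{sec:matrices} describes critical systems by normal cones. Section~\ref{sec:disjoint} shows that the largest ones are attained by inverse optimization problems. We use the basic properties of faces from~\cite[Section~18]{Roc} and two further standard facts. A finite concave function is differentiable almost everywhere~\cite[Theorem~25.5]{Roc}. If finitely many convex sets have a common interior point, then the normal cone of their intersection at any point is the sum of their normal cones~\cite[Corollary~23.8.1]{Roc}.

\subsection{Critical matrices}
\label{sec:matrices}

A non-negative matrix $A$ with $r\geq2$ rows and columns indexed by $S$ is \emph{critical} if the system $Ax\geq b$ is critical for some $b\in\R^r$. Such a matrix has no zero row, since a zero row would be either redundant or unsatisfiable by itself.

\begin{lemma}\label{lem:half}
If there is a critical family of size $r\geq2$, then there is a critical matrix with $r$ rows.
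\end{lemma}
\begin{proof}
Let the family be $C_1,\dots,C_r$, and choose $x_j\in K\cap\bigcap_{i\neq j}C_i$ for each $j$. Replacing $C_i$ by its subset $\conv\{x_j\mid j\neq i\}+\R^S_+$ keeps the family critical and makes its members closed. Now treat $j=1,\dots,r$ in turn. The non-empty compact convex set $K\cap\bigcap_{i\neq j}C_i$ is disjoint from $C_j$, so it is disjoint from some halfspace $\{x\mid\ip{a_j}{x}\geq b_j\}$ containing $C_j$. As $C_j$ is a non-empty upper set, $a_j\geq0$. Replacing $C_j$ by this halfspace keeps the family critical.
\end{proof}

For a non-negative matrix $A$ with $r$ rows and a point $x\in K$, define
\begin{gather*}
Q_A\coloneqq AK-\R^r_+,\qquad
N(x)\coloneqq\{y\in\R^S_+\mid\ip{y}{x}\geq\ip{y}{x'}\text{ for all }x'\in K\},\\
\Lambda_A(x)\coloneqq\{\lambda\in\R^r_+\mid A^\top\lambda\in N(x)\}.
\end{gather*}
The set $Q_A$ consists of those $b$ for which $Ax\geq b$ is solvable in $K$. It is closed and convex, has non-empty interior, and its normal cone at $Ax$ is $\Lambda_A(x)$.

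\begin{lemma}\label{lem:normal}
Let $A$ be a non-negative matrix with $r\geq2$ rows.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item If $A$ is critical, then $\nu(K,\eps)=\Omega(\eps^{1-r})$ as $\eps\to0$, and for some $x\in K$ the cone $\Lambda_A(x)$ is a single ray spanned by a positive vector.
\item If $\Lambda_A(x)$ has an extreme ray spanned by a positive vector for some $x\in K$, then $A$ is critical.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Ax\geq b$ be critical, with the rows scaled so that $A\one\leq\one$. Let $H\subseteq\R^r$ be the hyperplane orthogonal to $\one$. For $a\in H$, put
\[
t(a)\coloneqq\max\{t\mid b+a+t\one\in Q_A\},\qquad q(a)\coloneqq b+a+t(a)\one.
\]
The function $t$ is finite and concave, hence continuous, and $q(a)$ is a boundary point of $Q_A$. Since $b\notin Q_A$, we have $t(0)<0$. Thus there are $\theta>0$ and an open neighbourhood $U$ of $0$ in $H$ such that $q(a)-b\leq-\theta\one$ for all $a\in U$.

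Let $x_j\in K$ satisfy all inequalities except the $j$th, and choose $M>0$ with $(Ax_j-b)_j\geq-M$ for all $j$. Take $a\in U$ and any non-zero outer normal $\lambda$ of $Q_A$ at $q(a)$. Then $\lambda\geq0$, and we scale it so that $\ip{\lambda}{\one}=1$. For every $j$,
\[
-M\lambda_j\leq\ip{\lambda}{Ax_j-b}\leq\ip{\lambda}{q(a)-b}\leq-\theta.
\]
Hence all entries of $\lambda$ are at least $\eta\coloneqq\theta/M$.

Let $Z$ be an $\eps$-Pareto set of $K$. As $q(a)\in Q_A$, some $z\in Z$ makes the vector $v\coloneqq Az+\eps\one-q(a)$ non-negative. Since $Az\in Q_A$, we have $\ip{\lambda}{v}\leq\eps$, so $v\leq(\eps/\eta)\one$. Therefore $|Z|$ cubes of side $\eps/\eta$ cover $q(U)$. Their orthogonal projections to $H$ cover a translate of $U$. Comparing $(r-1)$-dimensional volumes gives $|Z|=\Omega(\eps^{1-r})$.

Now choose $a\in U$ at which $t$ is differentiable. Every $\lambda$ as above satisfies $t(a')\leq t(a)-\ip{\lambda}{a'-a}$ for all $a'\in H$. This determines the projection of $\lambda$ to $H$, and hence $\lambda$ itself. Take $x\in K$ with $q(a)\leq Ax$. As $\lambda$ is positive and $\ip{\lambda}{Ax}\leq\ip{\lambda}{q(a)}$, we get $q(a)=Ax$. So $\Lambda_A(x)$ is the ray spanned by $\lambda$.

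(b) Let $Q_j\coloneqq Q_A+\R e_j$, where $e_j$ is the $j$th unit vector. This is the set of right-hand sides for which the system without its $j$th row is solvable in $K$. If $A$ is not critical, then $Q_A=\bigcap_jQ_j$. The positive vector $\lambda$ spanning the extreme ray is then a sum $\sum_j\lambda^j$, where $\lambda^j$ is normal to $Q_j$ at $Ax$. Each $\lambda^j$ belongs to $\Lambda_A(x)$, so it is a multiple of $\lambda$. Its $j$th entry is zero, so $\lambda^j=0$. This gives $\lambda=0$, a contradiction.
\end{proof}

\subsection{Critical systems on disjoint sets}
\label{sec:disjoint}

We want to replace the rows of a critical matrix by characteristic vectors. Singletons are not enough for this. For example, let $n=2m$ and let $K$ be defined by $|x(s_i)|+|x(s_i')|\leq1$ for $i=1,\dots,m$. A critical system of inequalities of the form $x(s)\geq g(s)$ has at most two members. However, the sets
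\[
\{s_1\},\ \{s_1',s_2\},\ \dots,\ \{s_{m-1}',s_m\},\ \{s_m'\},
\]
each with right-hand side $1$, give a critical system of size $m+1$. The next lemma performs this kind of chaining in general. A \emph{positive dependence} among vectors is a vanishing linear combination in which all coefficients are positive.

\begin{lemma}\label{lem:sums}
Let the vectors $v_s$, indexed by a finite set $T$, span a space $V$ of dimension $d$ and have a positive dependence. Then there are pairwise disjoint sets $D_0,\dots,D_d\subseteq T$ such that the sums $v(D_j)\coloneqq\sum_{s\in D_j}v_s$ span $V$ and have a positive dependence.
\end{lemma}
\begin{proof}
We maintain a subspace $W$ of some dimension $e$ and pairwise disjoint sets $D_0,\dots,D_e$ with the following properties: $v_s\in W$ for each element $s$ of these sets, the sums $v(D_j)$ span $W$, and there is a positive dependence $\sum_j\lambda_jv(D_j)=0$. We begin with $W=\{0\}$ and $D_0=\emptyset$.

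Suppose that $W\neq V$. The images in $V/W$ of the vectors $v_s\notin W$ are non-zero and have a positive dependence. Choose a minimal non-empty set $\{s_0,\dots,s_m\}$ of such indices whose images have a positive dependence, say
\[
\sum_{i=0}^m\beta_iv_{s_i}=z\in W\qquad\text{with all }\beta_i>0.
\]
Then $m\geq1$. The dependence among these images is unique up to scaling, as otherwise we could subtract another one and reduce its support. Hence the images of $v_{s_1},\dots,v_{s_m}$ are linearly independent.

Write $-z=\sum_j\alpha_jv(D_j)$. By adding a suitable multiple of $\lambda$ to $\alpha$, we may assume that $\alpha\geq0$ and that some $\alpha_j$ is zero. Renumber the sets so that $\alpha_0=0$, and scale $\lambda$ so that $\lambda_0=\beta_0$. Then
\[
\beta_0\,v(D_0\cup\{s_0\})+\sum_{j=1}^e(\lambda_j+\alpha_j)\,v(D_j)+\sum_{i=1}^m\beta_iv_{s_i}=0.
\]
This is a positive dependence for the $e+m+1$ pairwise disjoint sets
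\[
D_0\cup\{s_0\},\ D_1,\dots,D_e,\ \{s_1\},\dots,\{s_m\}.
\]
The vectors $v(D_1),\dots,v(D_e)$ already span $W$. So the new sums span $W+\lin\{v_{s_0},\dots,v_{s_m}\}$, which has dimension $e+m$. We repeat this step until $W=V$.
\end{proof}

\begin{thm}\label{thm:disjoint}
We have $h(K)\leq n$. Moreover, there are $h(K)$ pairwise disjoint non-empty sets $D_j\subseteq S$ and a vector $g\in\R^S$ such that the system $x(D_j)\geq g(D_j)$ is critical.
\end{thm}
\begin{proof}
It suffices to turn a critical family of size $r$ into a critical system of the stated form with at least $r$ members. For $r=1$, take a singleton with a large right-hand side. Let $r\geq2$. By Lemmas~\ref{lem:half} and~\ref{lem:normal}(a), there are a critical matrix $A$ with $r$ rows, a point $x\in K$ and a positive vector $\lambda$ such that $\Lambda_A(x)=\R_+\lambda$. Let $y\coloneqq A^\top\lambda$ and let $T\neq\emptyset$ be its support. We regard $\R^T$ as a subspace of $\R^S$; it contains all rows of $A$.

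Let $\Phi$ be the face of the closed convex cone $N(x)$ that contains $y$ in its relative interior. Since $N(x)\cap\R^T$ is a face containing $y$, we have $\Phi\subseteq\R^T$. Suppose that $A^\top\mu\in\lin\Phi$. For small $t>0$, we have $y+tA^\top\mu\in\Phi$ and $\lambda+t\mu\geq0$. Thus $\lambda+t\mu\in\Lambda_A(x)$, and $\mu$ is a multiple of $\lambda$. The map $\R^r\to\R^T/\lin\Phi$ induced by $A^\top$ therefore has a one-dimensional kernel, and
\[
|T|-\dim\Phi\geq r-1.
\]

Among the faces of $N(x)$ that lie in $\R^T$ and contain a vector with support $T$, choose a face $\Psi$ of minimum dimension. Put $L\coloneqq\lin\Psi$ and $d\coloneqq|T|-\dim L$. As $\Phi$ is one of these faces, $d\geq r-1$. We claim that
\begin{equation}\label{eq:face}
\Psi=L\cap\R^T_+.
\end{equation}
Otherwise, join a vector of $\Psi$ with support $T$ to a point of $(L\cap\R^T_+)\setminus\Psi$ by a segment. The last point of this segment in $\Psi$ still has support $T$, and it lies on the relative boundary of $\Psi$. It belongs to a face of smaller dimension, contrary to the choice of $\Psi$.

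For $s\in T$, let $v_s$ be the image of the unit vector $\chi_{\{s\}}$ in $\R^T/L$. These vectors span the quotient. They have a positive dependence because $L$ contains a non-negative vector with support $T$. Lemma~\ref{lem:sums} gives disjoint sets $D_0,\dots,D_d$ whose sums span the quotient and have a positive dependence $\lambda'$. By counting dimensions, every dependence among these sums is a multiple of $\lambda'$. Since $d\geq1$, no sum is zero, so no $D_j$ is empty.

Let $A'$ be the matrix with rows $\chi_{D_0},\dots,\chi_{D_d}$. By~\eqref{eq:face},
\[
\{\mu\geq0\mid A'^\top\mu\in\Psi\}=\{\mu\geq0\mid A'^\top\mu\in L\}=\R_+\lambda'.
\]
The first set is a face of $\Lambda_{A'}(x)$, because $\Psi$ is a face of $N(x)$. So $\lambda'$ spans an extreme ray, and Lemma~\ref{lem:normal}(b) shows that $A'$ is critical, with some right-hand side $b'$. The sets $D_j$ are disjoint and non-empty, so there is a vector $g$ with $g(D_j)=b'_j$ for all $j$. The resulting system has $d+1\geq r$ members.
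\end{proof}

\section{General objectives}
\label{sec:general}

Fix an objective $f$ and a set $F^*\subseteq S$. We derive the special form in Section~\ref{sec:form} and the Newton-type algorithm in Section~\ref{sec:newton}. The characterization is proved in Section~\ref{sec:main}. Section~\ref{sec:calls} bounds the number of oracle calls, and Section~\ref{sec:multi} deals with several cost functions.

\subsection{Optimal deviation vectors}
\label{sec:form}

As before, let $K\subseteq\R^S$ be non-empty, compact and convex.

\begin{lemma}\label{lem:lex}
Suppose that $h(K)\leq k$, and let $C_1,\dots,C_m$ be closed upper sets with a common point in $K$. Then there is an index set $I$ with $|I|\leq k-1$ such that
\[
\lexmax\Big(K\cap\bigcap_{i=1}^mC_i\Big)=\lexmax\Big(K\cap\bigcap_{i\in I}C_i\Big).
\]
\end{lemma}
\begin{proof}
Let $x^\circ$ be the left-hand side. The vectors that are lexicographically larger than $x^\circ$ form an upper set $C_0$. The sets $C_0,\dots,C_m$ have no common point in $K$, so at most $k$ of them already have none. One of these is $C_0$, because all the others contain $x^\circ$. The indices of the remaining ones form $I$.
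\end{proof}

Call $K$ \emph{$k$-greedy} if, for every $z\in\R^S$ such that some $x\in K$ satisfies $x\geq z$, there is a set $I\subseteq S$ with $|I|\leq k-1$ and
\begin{equation}\label{eq:greedy}
\lexmax\{x\in K\mid x\geq z\}=\lexmax\{x\in K\mid x(s)\geq z(s)\text{ for }s\in I\}.
\end{equation}
By Lemma~\ref{lem:lex}, this holds whenever $h(K)\leq k$.

To see what this means for the inverse problem, let $p$ be optimal, and take $z=\sigma p$ and $K=K_\delta$ with $\delta=f(p)$. The vector in~\eqref{eq:greedy} dominates $\sigma p$, so it also gives an optimal deviation vector. It is specified by $\delta$ and by lower bounds on $k-1$ elements; after that, the coordinates are pushed one by one as far as the level set allows. For $k=1$ only $\delta$ remains, as in the special forms of~\cite{BMV1}.

Let $m^-(s)$ and $m^+(s)$ be the minimum and the maximum of $x(s)$ over $K$, and call $R\coloneqq m^+-m^-$ the \emph{range vector} of $K$.

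\begin{lemma}\label{lem:net}
If $K$ is $k$-greedy and $0<\eps<1$, then there is a set $Z\subseteq K$ with $|Z|\leq(1+n/\eps)^{k-1}$ such that every $x\in K$ satisfies $x\leq z+\eps R$ for some $z\in Z$.
\end{lemma}
\begin{proof}
For $x\in K$ and $s\in S$, let $z'(s)$ be the largest of the numbers $m^-(s)+j\eps R(s)$, $j=0,\dots,\lfloor1/\eps\rfloor$, that does not exceed $x(s)$. Let $z\coloneqq\lexmax\{x'\in K\mid x'\geq z'\}$. Then $x\leq z'+\eps R\leq z+\eps R$. By~\eqref{eq:greedy}, the point $z$ is determined by at most $k-1$ pairs $(s,j)$. Pairs with $j=0$ impose no condition, and there are at most $n/\eps$ others. So at most $(1+n/\eps)^{k-1}$ different points $z$ occur.
\end{proof}

\begin{cor}\label{cor:dim}
We have $\nu(K,\eps)=\Theta(\eps^{1-h(K)})$ as $\eps\to0$. The set $K$ is $k$-greedy if and only if $h(K)\leq k$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:net}, a $k$-greedy set satisfies $\nu(K,\eps)=O(\eps^{1-k})$, and by Lemma~\ref{lem:lex}, $K$ is $k$-greedy for all $k\geq h(K)$. The bound $\nu(K,\eps)=\Omega(\eps^{1-h(K)})$ is trivial for $h(K)=1$, and otherwise follows from Lemmas~\ref{lem:half} and~\ref{lem:normal}(a). Together these facts give both statements.
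\end{proof}

\subsection{Algorithm}
\label{sec:newton}

Algorithm~\ref{alg:newton} remembers the current level and at most $k-1$ solutions. In each iteration it adds the solution returned by the oracle, raises the level as little as possible, and discards what is no longer needed. For $k=1$, it remembers no solution at all. Apart from the oracle calls, it only solves problems with at most $k$ explicitly given solutions.

\begin{algorithm}[ht]
\caption{Newton-type algorithm of width $k$}\label{alg:newton}
\DontPrintSemicolon
\KwIn{An instance and an objective with $h(K_\delta)\leq k$ for every non-empty $K_\delta$.}
\KwOut{An optimal deviation vector, or \texttt{Infeasible}.}
$\delta_0\gets\opt(\emptyset)$, \ $\cB_0\gets\emptyset$, \ $x_0\gets\lexmax K_{\delta_0}$\;
\For{$i=0,1,2,\dots$}{
$F_i\gets$ the solution returned by $\cO$ for the costs $c-\sigma x_i$\;
\lIf{$\sigma x_i$ eliminates $F_i$}{\Return{$\sigma x_i$}}
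$\cG_i\gets\cB_i\cup\{F_i\}$, \ $\delta_{i+1}\gets\max\{\delta_i,\opt(\cG_i)\}$\;
\lIf{$\delta_{i+1}=+\infty$}{\Return{\texttt{Infeasible}}}
$x_{i+1}\gets\lexmax K_{\delta_{i+1}}(\cG_i)$\;
$\cB_{i+1}\gets$ a subset of $\cG_i$ of size at most $k-1$ with $\lexmax K_{\delta_{i+1}}(\cB_{i+1})=x_{i+1}$\;
}
\end{algorithm}

\begin{thm}\label{thm:newton}
If $h(K_\delta)\leq k$ for every non-empty $K_\delta$, then Algorithm~\ref{alg:newton} stops after finitely many iterations with a correct answer.
\end{thm}
\begin{proof}
The set $\cB_{i+1}$ exists by Lemma~\ref{lem:lex}.

\medskip\noindent\emph{Termination.} The levels never decrease. If $\delta_{i+1}=\delta_i$, then $x_{i+1}$ belongs to $K_{\delta_i}(\cB_i)$. It differs from $x_i$ because it satisfies the constraint of $F_i$, so it is lexicographically smaller. The pair $(\delta_i,\cB_i)$ determines $x_i$, and hence no such pair occurs twice. There are finitely many pairs, since each level equals $\opt(\cG)$ for some $\cG\subseteq\cF$.

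\medskip\noindent\emph{Correctness.} Every level is at most $\opt(\cF)$, so the answer \texttt{Infeasible} is correct. A returned vector eliminates a cheapest solution, and therefore all solutions. Its value is at most $\delta_i\leq\opt(\cF)$.
\end{proof}

\subsection{Min-max theorem}
\label{sec:main}

We can now put the pieces together.

\begin{thm}\label{thm:main}
Let $f$ be an objective with compact convex level sets, let $F^*\subseteq S$, and let $k\geq1$ be an integer. The following are equivalent.
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item The min-max formula~\eqref{eq:minmax} holds for all $\cF\ni F^*$ and all $c\in\R^S$.
\item Every non-empty $K_\delta$ is $k$-greedy.
\item Some Newton-type algorithm of width $k$ solves every instance with input solution $F^*$ in finitely many iterations.
\item For every $\delta$, we have $\nu(K_\delta,\eps)=O(\eps^{1-k})$ as $\eps\to0$.
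\item Every non-empty $K_\delta$ satisfies $h(K_\delta)\leq k$.
\end{enumerate}
If they fail, then~\eqref{eq:minmax} fails for an instance in which the sets $F^*\triangle F$, $F\in\cF$, are pairwise disjoint.
\end{thm}
\begin{proof}
Conditions (ii), (iv) and (v) are equivalent by Corollary~\ref{cor:dim}, and (v) implies (iii) by Theorem~\ref{thm:newton}. The last level reached by a Newton-type algorithm of width $k$ is at least $\opt(\cF)$, and it equals $\opt(\cG)$ for some $\cG\subseteq\cF$ with $|\cG|\leq k$. Hence (iii) implies (i).

Suppose that (v) fails, say $r\coloneqq h(K_\delta)>k$. Take $D_1,\dots,D_r$ and $g$ from Theorem~\ref{thm:disjoint}, and put
\[
c\coloneqq\sigma g,\qquad\cF\coloneqq\{F^*\}\cup\{F^*\triangle D_j\mid j=1,\dots,r\}.
\]
By~\eqref{eq:elim}, the set $K_\delta(\cF)$ is empty, so $\opt(\cF)>\delta$. A subfamily $\cG$ of size at most $k$ misses some $F^*\triangle D_j$, so $\opt(\cG)\leq\delta$. Thus (i) fails, on an instance of the stated kind.
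\end{proof}

The least $k$ for which these conditions hold is the \emph{rank} of $f$ at $F^*$. It lies between $1$ and $n$ by Theorem~\ref{thm:disjoint}. The case $k=1$ gives the exact scope of the scheme of~\cite{BMV1}.

\begin{cor}\label{cor:one}
An objective has rank one at every $F^*$ if and only if $f(p)=\max_{s\in S}f_s(p(s))$ for some functions $f_s$ of one variable.
\end{cor}
\begin{proof}
If $K$ has a greatest element, then $h(K)=1$. The converse follows by considering the inequalities $x(s)\geq m^+(s)$. So the rank is one at every $F^*$ exactly when each non-empty level set contains all corners of its bounding box. By convexity, this means that it is a box. The level sets of an objective of the form $\max_sf_s(p(s))$ are boxes. Conversely, if all level sets are boxes, then the formula holds with $f_s(t)\coloneqq\min\{f(p)\mid p(s)=t\}$.
\end{proof}

\subsection{Number of oracle calls}
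\label{sec:calls}

Theorem~\ref{thm:newton} gives no useful bound on the number of iterations. If a small error is allowed, a different choice of test vectors leads to few calls. In this subsection we count oracle calls only.

\begin{thm}\label{thm:calls}
Let $f$ have rank $k$ at $F^*$. Let $K_\delta$ be non-empty with range vector $R$, and let $0<\eps<1$. With at most $1+k(k-1)\ln(1+n/\eps)$ calls to $\cO$, one can find either
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item a vector $p$ that eliminates all solutions, lies in the bounding box of the level set, and satisfies $|p-p'|\leq\eps R$ for some $p'$ with $f(p')\leq\delta$, or
\item a subfamily $\cG\subseteq\cF$ with $|\cG|\leq k$ and $\opt(\cG)>\delta$.
\end{enumerate}
For suitable $c$ and $\delta$ and all sufficiently small $\eps$, every deterministic algorithm needs at least $k$ calls on some family $\cF$, even if in case (b) it only has to assert that $\opt(\cF)>\delta$.
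\end{thm}
\begin{proof}
\emph{Upper bound.} Write $K=K_\delta$ and $z^\uparrow\coloneqq\min\{z+\eps R,m^+\}$. Let $Z_0$ be the set given by Lemma~\ref{lem:net}. Suppose that a non-empty set $Z_i\subseteq Z_0$ has been defined, and consider the upper sets
\[
\conv Z'+\R^S_+\qquad\text{for all }Z'\subseteq Z_i\text{ with }|Z'|>(1-1/k)|Z_i|.
\]
Any $k$ of them share a point of $Z_i\subseteq K$. Hence some $q\in K$ lies in all of them. Call the oracle for the costs $c-\sigma q^\uparrow$. If $\sigma q^\uparrow$ eliminates the returned solution $F_i$, then it satisfies (a) with $p'=\sigma q$.

Otherwise, let $D\coloneqq F^*\triangle F_i$ and $C\coloneqq\{z\mid z^\uparrow(D)\geq g(D)\}$. The function $z\mapsto z^\uparrow(D)$ is concave and non-decreasing, so $C$ is an upper set. It does not contain $q$. By the choice of $q$, the set $Z_{i+1}\coloneqq Z_i\cap C$ has at most $(1-1/k)|Z_i|$ elements.

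Unless (a) occurs, $Z_i$ is empty after at most $1+k\ln|Z_0|$ calls. Then no $x\in K$ satisfies the constraints of all returned solutions. Indeed, such an $x$ would satisfy $x\leq z^\uparrow$ for some $z\in Z_0$, and this $z$ would never have been removed. Since $h(K)\leq k$, at most $k$ of the returned solutions satisfy (b).

\medskip\noindent\emph{Lower bound.} Choose $\delta$ with $h(K_\delta)=k$, and build an instance from Theorem~\ref{thm:disjoint} as in the proof of Theorem~\ref{thm:main}. It has $k$ solutions besides $F^*$. By compactness, (a) is impossible for small $\eps$, so the algorithm must assert that $\opt(\cF)>\delta$. If it makes fewer than $k$ calls, then one of the $k$ solutions is never returned. After deleting that solution, all answers of the oracle remain valid, but the assertion is false.
\end{proof}

The vector in (a) respects all bounds encoded in $f$. If $f$ is a norm that is invariant under sign changes, restricted by bounds, then $R(s)\chi_{\{s\}}$ has norm at most $2\delta$ for each $s$, and so $f(p)\leq(1+2n\eps)\delta$. A relative error $\eps$ therefore also costs $O(k^2\log(2n/\eps))$ calls.

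\subsection{Multiple cost functions}
\label{sec:multi}

As in~\cite{BMV1}, one may ask for a single deviation vector that works for several cost functions $c^1,\dots,c^m$. Constraint~\eqref{eq:elim} then has the right-hand side $\max_j(\sigma c^j)(F^*\triangle F)$, and it still defines a closed upper set. The arguments above use nothing more, which gives the following.

\begin{cor}
If $f$ has rank $k$ at $F^*$, then formula~\eqref{eq:minmax}, Algorithm~\ref{alg:newton} and the upper bound of Theorem~\ref{thm:calls} remain valid for $m$ cost functions, with each oracle call replaced by $m$ calls.
\end{cor}

\section{Symmetric objectives}
\label{sec:sym}

A norm $\varphi$ on $\R^S$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is non-decreasing in the absolute values of the coordinates. For $1\leq k\leq n$, let
\[
\varphi_k(z)\coloneqq\max\{\varphi(\chi_Iz)\mid I\subseteq S,\ |I|=k\},\qquad
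\gamma_k(\varphi)\coloneqq\max_{z\neq0}\frac{\varphi(z)}{\varphi_k(z)}.
\]
Then $\varphi_k$ is a symmetric norm, and $\varphi=\varphi_k$ means that $\varphi$ depends only on the $k$ largest absolute values. Given a positive weight vector $w$ and possibly infinite bounds $\ell\leq u$, the associated \emph{weighted symmetric norm objective} is $f(p)=\varphi(wp)$ for $\ell\leq p\leq u$, and $f(p)=+\infty$ otherwise.

Sections~\ref{sec:symform} and~\ref{sec:symminmax} compute ranks, and Section~\ref{sec:symalg} gives the polynomial-time algorithm.

\subsection{Optimal deviation vectors}
\label{sec:symform}

Corollary~\ref{cor:dim} turns any monotone special form into a bound on the rank.

\begin{lemma}\label{lem:param}
Let $K\subseteq\R^S$ be non-empty, compact and convex, and let $W\subseteq\R^k$ be bounded. Let $\Xi$ be a finite set of order-preserving Lipschitz maps $\R^k\to\R^S$. Suppose that every $x\in K$ satisfies $x\leq\xi(t)\in K$ for some $\xi\in\Xi$ and $t\in W$. Then $h(K)\leq k$.
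\end{lemma}
\begin{proof}
For each $\xi$, divide $\{t\in W\mid\xi(t)\in K\}$ into $O(\eps^{1-k})$ classes by rounding the first $k-1$ coordinates down to multiples of $\eps$. In each class, choose a point $t^\circ$ whose last coordinate is within $\eps$ of the supremum. Every $t$ in the class satisfies $t\leq t^\circ+\eps\one$, so $\xi(t)\leq\xi(t^\circ)+O(\eps)\one$. Thus $\nu(K,\eps)=O(\eps^{1-k})$, and Corollary~\ref{cor:dim} applies.
\end{proof}

For example, under the weighted span with finite bounds, one may raise $wp$ on $F^*$ towards its maximum $\alpha$ and lower it elsewhere towards its minimum $\beta$, as far as the bounds permit~\cite{BMV2}. The resulting vector $\sigma p$ is an order-preserving Lipschitz function of $(\alpha,-\beta)$. So the rank is at most two.

Now consider a weighted symmetric norm objective. Let $\ell'\leq x\leq u'$ be the bounds written in terms of $x=\sigma p$, and define
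\[
\xi(z)\coloneqq\min\{u',z/w\}.
\]
If $\ell'\leq x\leq u'$ and $w|x|\leq z$, then $-z/w\leq x\leq\xi(z)\leq z/w$, and so
\begin{equation}\label{eq:xi}
x\leq\xi(z),\qquad\ell'\leq\xi(z)\leq u',\qquad w|\xi(z)|\leq z.
\end{equation}
Call a vector $z\geq0$ \emph{flat outside $T$} if it equals its minimum value on all of $S\setminus T$. If we raise all smaller entries of a vector $z\geq0$ to its $k$th largest entry, then $\varphi_k(z)$ is unchanged and the result is flat outside a set of size $k-1$.

\begin{lemma}\label{lem:topk}
If $\varphi=\varphi_k$, then the associated objective has rank at most $k$ for all $w$, $\ell$, $u$ and $F^*$.
\end{lemma}
\begin{proof}
For $x\in K_\delta$, let $z$ be obtained by raising $w|x|$ as just described. By~\eqref{eq:xi}, we have $x\leq\xi(z)\in K_\delta$. The vector $z$ is given by a set $T$ of size $k-1$, its entries on $T$, and its common value elsewhere. So Lemma~\ref{lem:param} applies, with one map for each $T$.
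\end{proof}

\subsection{Min-max theorem}
\label{sec:symminmax}

\begin{thm}\label{thm:ratio}
For every weighted symmetric norm objective, every instance and every $1\leq k\leq n$,
\[
\opt(\cF)\leq\gamma_k(\varphi)\cdot\max\{\opt(\cG)\mid\cG\subseteq\cF,\ |\cG|\leq k\}.
\]
If there are no bounds, then for all $w$ and $F^*$ equality holds in some instance with $\opt(\cF)>0$. In particular, the rank is then the least $k$ with $\varphi=\varphi_k$.
\end{thm}
\begin{proof}
Let $\opt_k$ denote the optimum when $\varphi$ is replaced by $\varphi_k$. By Lemma~\ref{lem:topk}, there is a subfamily $\cG$ of size at most $k$ with $\opt_k(\cG)=\opt_k(\cF)$. As $\varphi_k\leq\varphi\leq\gamma_k(\varphi)\varphi_k$,
\[
\opt(\cF)\leq\gamma_k(\varphi)\opt_k(\cF)=\gamma_k(\varphi)\opt_k(\cG)\leq\gamma_k(\varphi)\opt(\cG).
\]
For equality, let $z\geq0$ attain $\gamma_k(\varphi)$. Take $g=z/w$, and let $\cF$ consist of $F^*$ and all sets $F^*\triangle\{s\}$. Eliminating the solutions with $s\in I$ costs exactly $\varphi(\chi_Iz)$. So $\opt(\cF)=\varphi(z)$, while the maximum equals $\varphi_k(z)$.
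\end{proof}

For the $\ell_q$-norm with $1\leq q<\infty$, the factor is $(n/k)^{1/q}$, and the rank without bounds is $n$. The sum of the $k$ largest weighted changes has rank $k$, so every value from $1$ to $n$ occurs.

When $\varphi=\varphi_k$ and there are no bounds, Lagrangian duality makes~\eqref{eq:minmax} explicit. If $\varphi^*$ is the dual norm, then $\opt(\cF)$ is the larger of $0$ and
\[
\max\left\{\frac{\sum_{i=1}^k\lambda_i\big(c(F^*)-c(F_i)\big)}{\varphi^*\big(\frac1w\sum_{i=1}^k\lambda_i\chi_{F^*\triangle F_i}\big)}\ \middle|\ F_1,\dots,F_k\in\cF\setminus\{F^*\},\ \lambda\in\R^k_+\setminus\{0\}\right\}.
\]
For $k=1$, this is the formula of~\cite{BMV1}.

Without invariance under sign changes, the rank is determined up to a factor of two.

\begin{thm}\label{thm:perm}
Let $f$ be an objective that is invariant under permutations of the coordinates.
\begin{enumerate}[label=(\alph*)]\itemsep0em
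\item If $f$ has rank at most $k\leq n$ at every $F^*$, then $f(p)$ depends only on the $k$ largest and the $k$ smallest entries of $p$.
\item If $f(p)$ depends only on the $a$ largest and the $b$ smallest entries of $p$, where $a,b\geq1$, then $f$ has rank at most $a+b$ at every $F^*$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $p$ and $p'$ have the same $k$ largest and $k$ smallest entries, and suppose that $f(p')\leq\delta<f(p)$. Let $P$ be the level set at $\delta$. Choose $y$ with $\ip{y}{p}>\max_{q\in P}\ip{y}{q}$, and put $F^*\coloneqq\{s\mid y(s)\geq0\}$. Then $x\geq\sigma p$ has no solution in $K_\delta$, so at most $k$ of these $n$ inequalities already have none. Separating their solution set from $K_\delta$ gives a vector $y'$ with at most $k$ non-zero entries and $\ip{y'}{p}>\max_{q\in P}\ip{y'}{q}$. The largest inner product of $y'$ with a permutation of $p$ depends only on the $k$ largest and $k$ smallest entries of $p$. Hence some permutation of $p'$ lies outside $P$, a contradiction.

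(b) We may assume that $a+b\leq n$. Every point of $K_\delta$ is dominated by a maximal one. Let $x=\sigma p$ be maximal. Choose disjoint sets $E^+$ and $E^-$ carrying the $a$ largest and the $b$ smallest entries of $p$, with $|E^+\cap F^*|+|E^-\setminus F^*|$ as large as possible. Let $s\in F^*$ lie in neither set, and let $e\in E^+$ minimize $p(e)$. Raising $p(s)$ to $p(e)$ does not change $f$, so $p(s)=p(e)$ by maximality. Moreover $e\in F^*$, as otherwise we could exchange $e$ for $s$. Thus $x(s)=x(e)$. The same argument with $E^-$ applies to $s\notin F^*$. So $x$ takes at most $a+b$ different values. Lemma~\ref{lem:param} now applies, with one map for each assignment of the elements to $a+b$ parameters.
\end{proof}

\subsection{Algorithm}
\label{sec:symalg}

Let $\varphi=\varphi_k$. It is enough to search among flat vectors, but there are $\binom{n}{k-1}$ choices for the exceptional set $T$. We avoid trying them all. We keep a small set $A$ and search only in the subspace
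\[
E_A\coloneqq\{z\in\R^S\mid z\text{ is constant on }S\setminus A\}.
\]
When the search fails, its dual certificate points to $2k$ elements, and one of them is a new element of $T$. This rests on the following lemma, in which $B\coloneqq\{z\geq0\mid\varphi(z)\leq1\}$.

\begin{lemma}\label{lem:progress}
Let $\varphi=\varphi_k$, and let $z^*\in B$ be flat outside a set $T$ with $|T|\leq k-1$. Let $y\geq0$, and let $J$ consist of $\min\{2k,n\}$ elements with the largest values of $y$. If $\ip{y}{z}<\ip{y}{z^*}$ for all $z\in B\cap E_A$, then $J$ contains an element of $T\setminus A$.
\end{lemma}
\begin{proof}
The vectors of $B$ that are flat outside $T$ form a compact set. Among them, choose $z$ maximizing $\ip{y}{z}$ and, subject to this, maximizing its minimum entry $\tau$. By assumption $z\notin E_A$, so $z(s)>\tau$ for some $s\in T\setminus A$. Suppose that $s\notin J$. Then $|J|=2k$, more than $k$ elements of $J$ lie outside $T$, and so $y(S\setminus T)\geq k\,y(s)$.

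Let $j\leq k-1$ be the number of entries of $z$ that exceed $\tau$. For small $\eta>0$, raise all entries equal to $\tau$ by $\eta$, and lower $z(s)$ by $(k-j)\eta$. Among the $k$ largest entries, this moves the amount $\eta$ from $z(s)$ to each of $k-j$ entries equal to $\tau$. The new list of the $k$ largest entries is thus a convex combination of permutations of the old one, and $\varphi$ does not increase. The new vector is flat outside $T$. Its inner product with $y$ has grown by at least $\eta\,(y(S\setminus T)-k\,y(s))\geq0$, and its minimum entry is $\tau+\eta$. This contradicts the choice of $z$.
\end{proof}

We use Vaidya's method~\cite{Vai} in the following form. Suppose that a convex subset of $[0,2]^d$ is given by a separation oracle, and let $0<\rho<1$. In polynomial time and with $O(d\log(2d/\rho))$ separation calls, the method either finds a point of the set, or stops when no cube of side $\rho$ in $[0,2]^d$ satisfies all the returned inequalities.

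\begin{thm}\label{thm:poly}
Consider a weighted symmetric norm objective with $\varphi=\varphi_k$, where the data are rational and values and subgradients of $\varphi$ can be computed in polynomial time. Let $\delta>0$ and $0<\eps<1$. With $O(k^3\log(2k/\eps))$ calls to $\cO$, and in time polynomial in the input size and $\log(1/\eps)$, one can either find a feasible $p$ with $f(p)\leq(1+\eps)\delta$, or correctly report that $\opt(\cF)>\delta$.
\end{thm}
\begin{proof}
Rescale $\varphi$ and $w$ so that $\delta=1$ and the unit vectors have norm one. Then $\|z\|_\infty\leq\varphi(z)\leq k\|z\|_\infty$. Let $z_0(s)$ be $w(s)$ times the distance of $0$ from $[\ell(s),u(s)]$, and put
\[
C\coloneqq\{z\geq z_0\mid\sigma\xi(z)\text{ eliminates every }F\in\cF\}.
\]
This is an upper set. By~\eqref{eq:xi}, each $z\in C$ gives a feasible vector $\sigma\xi(z)$ of value at most $\varphi(z)$, and each feasible $p$ gives $w|p|\in C$. Hence $\opt(\cF)\leq1$ if and only if $C$ meets $B$.

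One call to $\cO$ suffices to separate a point $z\geq z_0$ from $C$. In the violated constraint~\eqref{eq:elim}, replace each minimum in $\xi$ by the term that attains it at $z$. This gives a linear inequality with non-negative coefficients that is valid for $C$ and violated by $z$.

\medskip\noindent\emph{The algorithm.} Start with $A=\emptyset$ and perform at most $k$ rounds. In each round, apply Vaidya's method with $\rho=\eps/k$ to the set
\[
\{z\in E_A\cap[0,2]^S\mid z\in C,\ \varphi(z)\leq1+\eps\},
\]
using the entries on $A$ and the common value outside $A$ as coordinates. A point of too large norm is separated by an inequality $\ip{v}{z}\leq1+\eps$, where $v$ is a subgradient; note that $\ip{v}{z}\leq\varphi(z)$ for all $z$. If a point $z$ of the set is found, return $\sigma\xi(z)$.

Otherwise, let $P$ be the polytope of all $z\in E_A\cap[0,1]^S$ with $\ip{v}{z}\leq1$ for the collected subgradients $v$. It contains $B\cap E_A$. No $z\in P$ satisfies all the collected inequalities for $C$, because then the cube $z+(E_A\cap[0,\eps/k]^S)$ would satisfy every returned inequality. By linear programming, we find a non-negative combination $\ip{y}{z}\geq\beta$ of the collected inequalities for $C$ that is violated on all of $P$. Add to $A$ the $\min\{2k,n\}$ elements with the largest values of $y$. After $k$ unsuccessful rounds, report that $\opt(\cF)>1$.

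\medskip\noindent\emph{Time complexity.} In each round, $\dim E_A\leq2k(k-1)+1$. So a round takes polynomial time and $O(k^2\log(2k/\eps))$ calls.

\medskip\noindent\emph{Correctness.} Suppose that $C$ meets $B$. As $C$ is an upper set, some $z^*\in C\cap B$ is flat outside a set $T$ of size $k-1$. In an unsuccessful round, $y\geq0$ and $\ip{y}{z}<\beta\leq\ip{y}{z^*}$ for all $z\in B\cap E_A$. By Lemma~\ref{lem:progress}, the round adds a new element of $T$ to $A$. Hence at most $k-1$ rounds are unsuccessful.
\end{proof}

\section{Conclusions}

For objectives with compact convex level sets, one integer gives the number of solutions in the min-max formula, the number of parameters in the greedy special form, and the width of a Newton-type algorithm. It exceeds by one the dimension of the Pareto frontiers of the level sets, as measured by approximate Pareto sets. The objectives of~\cite{BMV1} have rank one and the span of~\cite{BMV2} has rank at most two, while no width below $n$ works for the unconstrained $\ell_1$- and $\ell_2$-norms.

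Convexity of the level sets cannot be dropped. Let $f$ count the non-zero entries of $p$, with bounds $0\leq p\leq\one$ and $n\geq2$. Let $F^*=S$ and $c=\one/n$, and let $\cF$ consist of $S$ and all sets of size $r=\lfloor n/2\rfloor$. Each level set has finitely many maximal points, so condition (iv) of Theorem~\ref{thm:main} holds with $k=1$. Yet $\opt(\cF)=r+1$, and after any $r$-element set $F$ is deleted, $p=\chi_F$ is feasible with value $r$. A min-max formula would need all $\binom{n}{r}$ of these solutions.

Three algorithmic questions remain open. We have proved only finiteness for Algorithm~\ref{alg:newton}, and we do not know whether its number of iterations is polynomial for every fixed rank. We do not know whether a bound like that of Theorem~\ref{thm:calls} can be achieved in polynomial time for general convex objectives. Finally, the dependence on the rank in that theorem lies between linear and quadratic.

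\end{document}
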